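\documentclass[DIV=12,parskip=half]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,esint}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\B}{\mathcal B}
\newcommand{\D}{\mathcal D}
\newcommand{\leb}{\mathcal L}
\newcommand{\bS}{\mathbf S}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Lip}{\mathrm{Lip}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Finite Element Error Estimates for the Regularized Beckmann Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

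\begin{document}
\maketitle

\begin{abstract}
We determine how fast the finite element discretization of the $L^\alpha$-regularized Beckmann problem approaches the original problem. For arbitrary marginals and a semiconcave cost function, the discretization error in the optimal value is $O(h|\log h|)$, and the logarithm is needed. For costs of class $C^\beta$ with $\beta<2$, the optimal exponent of $h$ is $2\beta/(2+\beta)$.

If the cost is semiconcave and one marginal has a bounded density, the flows converge in the bounded Lipschitz norm with rate $(\epsilon+\delta+h|\log h|)^{1/2}$, where $\epsilon$ and $\delta$ are the regularization parameters. The exponent of $h$ is again optimal. This estimate rests on a splitting theorem for Kantorovich potentials, which also shows that the optimal flow depends on the cost in a Lipschitz way. For every $\beta<2$, even uniqueness of the flow can fail.
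\end{abstract}

\section{Introduction}

Beckmann's model of transportation~\cite{Beckmann} asks for the cheapest flow with prescribed sources and sinks. Given probability measures $\mu^\pm$ on $\Omega\subset\RR^d$, their difference $\mu:=\mu^+-\mu^-$ and a cost function $w>0$, it reads
\begin{equation}\tag{BP}\label{BP}
\B:=\min\Big\{\int_\Omega w\dd|q| \;:\; q\in\mathcal M(\Omega;\RR^d),\ \dv q=\mu\Big\}.
\end{equation}
Lorenz, Mahler and Meyer~\cite{LMM} add an $L^\alpha$-term with weight $\epsilon$ and a Huber term with parameter $\delta$, and they solve the resulting problem with piecewise linear finite elements. They prove subsequential weak-$*$ convergence for $\epsilon,\delta\to0$ before discretization. This leaves open how far the computed value and the computed flow are from those of~\eqref{BP}.

Standard error analysis meets two obstacles. The dual solution is only Lipschitz continuous, so its interpolant violates the gradient constraint by an amount of order one. Moreover, the objective is not strictly convex, so an error in the value does not obviously control the flow. We overcome both and prove, for semiconcave costs and mesh size $h$, that
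\begin{align*}
\text{error in the value}&\le C\,(R+\delta+h|\log h|)&&\text{for arbitrary marginals},\\
\text{error in the flow}&\le C\,(\epsilon+\delta+h|\log h|)^{1/2}&&\text{for }\mu^+\in L^\infty,\ \alpha<\tfrac d{d-1}.
\end{align*}
Here $R$ is the contribution of the $L^\alpha$-term, which is $O(\epsilon)$ under the conditions of the second line. The precise statements are Theorems~\ref{thm:value} and~\ref{thm:flow}, the first of which also covers H\"older continuous costs. Theorem~\ref{thm:sharp} gives matching lower bounds on the grids used in~\cite{LMM}.

\subsection{Notation and problem statement}

The constraint $\dv q=\mu$ means $-\int\nabla\varphi\cdot\mathrm dq=\int\varphi\dd\mu$ for all $\varphi\in C^1$. We use the standard duality formula
\begin{equation}\label{dual}
\B=\max\Big\{\int_\Omega u\dd\mu\;:\;u\text{ Lipschitz},\ |\nabla u|\le w\text{ a.e.\ in }\Omega\Big\}.
\end{equation}
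Let $\|\varphi\|_{\Lip}$ be the larger of $\|\varphi\|_\infty$ and the Lipschitz constant of $\varphi$, and let $\|\cdot\|_*$ be the dual norm on scalar or vector measures. We compare two flows and their transport densities by
\[
\mathsf d(q,q'):=\|q-q'\|_*+\big\||q|-|q'|\big\|_* .
\]
For a symmetric matrix, $|\cdot|$ is the sum of the moduli of the eigenvalues. Lebesgue measure is denoted by $\leb^d$.

On a conforming simplicial mesh of $\Omega$ with maximal diameter $h$, let $V_h$ be the space of continuous piecewise linear functions and $I_h$ the nodal interpolation. Let $\Pi_h$ denote elementwise averaging. The set $X_h$ of \emph{discrete flows} consists of the piecewise constant vector fields $q$ with
\[
-\int_\Omega q\cdot\nabla v\dd x=\int_\Omega v\dd\mu\qquad\forall\,v\in V_h .
\]
We study the problem
\begin{equation}\tag{BP$_{\epsilon,\delta,h}$}\label{BPh}
\B_{\epsilon,\delta,h}:=\min_{q\in X_h}\int_\Omega\mathcal G^*(x,q)\dd x,\qquad
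\mathcal G^*(x,q):=\begin{cases}\frac{w}{2\delta}|q|^2-\delta w,&|q|<\delta,\\[2pt]
w|q|+\frac\epsilon\alpha(|q|-\delta)^\alpha-\frac32\delta w,&|q|\ge\delta.\end{cases}
\end{equation}
For $\epsilon,\delta>0$ its optimality system is the one solved in~\cite[Section~5]{LMM}, with the piecewise constant cost $\Pi_hw$. We also allow $\epsilon=0$ and $\delta=0$. The only property of $\mathcal G^*$ that enters the estimates is
\begin{equation}\label{sandwich}
w|q|-\tfrac32\delta w\le\mathcal G^*(x,q)\le w|q|+\tfrac\epsilon\alpha|q|^\alpha .
\end{equation}

We say that $w$ is of \emph{class $\beta$} if $w\in C^{0,\beta}$ for $0<\beta\le1$, and if $w\in C^{1,\beta-1}$ for $1<\beta<2$. It is of \emph{class $2$} if it is Lipschitz and semiconcave, that is, $D^2w$ is bounded from above. This includes $C^{1,1}$.

\begin{assumption}\label{ass}
The following holds throughout.
\begin{enumerate}
\item We have $d\ge2$, and $\Omega$ is a compact polyhedron whose interior is a connected Lipschitz domain. The meshes are shape regular, $\alpha>1$ and $\epsilon,\delta\in[0,1]$.
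\item The cost $w$ is defined on a neighborhood $\Omega_\rho:=\Omega+B_\rho(0)$. There it is of class $\beta\in(0,2]$ and satisfies $w\ge w_0>0$.
\item Some maximizer $u$ of~\eqref{dual} extends to $\Omega_\rho$ with $|\nabla u|\le w$ a.e.
\end{enumerate}
\end{assumption}

\begin{remark}
The last condition says that the transport gains nothing by leaving $\Omega$. Let $\Omega$ be convex with metric projection $P$. Then the assumption holds for all marginals in the following cases.
\begin{enumerate}
\item The cost is constant, or it belongs to $C^{0,\beta}(\Omega)$ with $\beta\le1$. Use the extensions $w\circ P$ and $u\circ P$.
\item The cost belongs to $C^{1,1}(\Omega)$, and $\nabla w\cdot n\ge0$ for all outer normals $n$. Any $C^{1,1}$-extension plus a large multiple of $\dist(\cdot,\Omega)^2$ dominates $w\circ P$, so $u\circ P$ works again.
\end{enumerate}
\end{remark}

Constants $c,C>0$ may depend on $d,\Omega,\rho,\alpha,\beta$, the bounds for $w$ and the shape regularity. They do not depend on $\epsilon,\delta,h$ or the marginals, except through a density bound where one is assumed. The mesh size is always taken smaller than such a constant.

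\subsection{Related Work}

Convergence of finite element methods for~\eqref{BP}, without a rate in $h$, is proved by Barrett and Prigozhin~\cite{BaPr} for a mixed method and by Piazzon, Facca and Putti~\cite{PFP} for the transport density. Experimental orders are reported in~\cite{FDCP,Shape}. The classical way to interpolate under a gradient constraint is to mollify and rescale, cf.~\cite{Glowinski}. Mollification at scale $r$ gives the error $r+h/r$, hence the rate $h^{1/2}$ for the value. We know of no sharp rate for general marginals in the literature.

The rate $h|\log h|$ is known for the vanishing viscosity limit of convex Hamilton--Jacobi equations~\cite{CD,CG}, and we use a viscous equation as well. The one-sided form of that estimate which we need is derived with the exponential weights of Davies~\cite{Davies}. Regularization of subsolutions to class $C^{1,1}$ is due to Bernard~\cite{Bernard}. In Theorem~\ref{thm:smooth} the Hessian is in addition bounded pointwise by the slack in the constraint.

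For $w\equiv1$ and absolutely continuous $\mu^+$, the flow is unique~\cite{Ambrosio,FM}, and its summability is studied in~\cite{San09}. Quantitative stability is well developed for the quadratic cost, see~\cite{LN,DM,Ford}. In~\cite{DM} it is derived from an inequality of Brunn--Minkowski type, and Step~2 of Lemma~\ref{lem:step} below is close in spirit to the estimates of~\cite{LN}. For the distance cost, even the ray-monotone optimal plan is unstable~\cite{Gwozdz}, so we work with flows and potentials only. The formulas in Lemma~\ref{lem:add} are those for the Monge--Amp\`ere energy of an envelope, cf.~\cite{BB}.

\subsection{Organization}

Section~\ref{sec:value} treats the error in the value. The splitting theorem is proved in Section~\ref{sec:split} and applied to the flows in Section~\ref{sec:flow}. Section~\ref{sec:ex} contains the lower bounds, and Section~\ref{sec:end} lists what remains open. An $L^\alpha$-bound for the optimal flow is deferred to the appendix.

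\section{Error in the Optimal Value}\label{sec:value}

We first remove the boundary. Normalize $u$ to vanish at a point of $\Omega$. Choose cutoff functions $\eta_1,\eta_2\in C_c^\infty(\Omega_\rho;[0,1])$ with $\eta_1=1$ on $\Omega$ and $\eta_2=1$ near $\operatorname{spt}\eta_1$. Replace $u$ by $\eta_2u$ and $w$ by $\eta_1w+M(1-\eta_1)$, where $M\ge w_0$ exceeds the Lipschitz constant of $\eta_2u$. Both functions are now constant far from $\Omega$. Hence we may assume that $\Omega$ lies in a torus $\TT=\RR^d/(\ell\mathbb Z)^d$ with $\ell\ge1$, on which $w\ge w_0$ is of class $\beta$ and $|\nabla u|\le w$.

The next result includes a drift $A$, which is needed in Section~\ref{sec:flow}.

\begin{theorem}\label{thm:smooth}
Let $b:\TT\to[b_0,\infty)$ with $b_0>0$ and $A:\TT\to\RR^d$ satisfy $\|b\|_{\Lip}\le L$, $D^2b\le LI$ and $\|A\|_{W^{2,\infty}}\le L$. Let $v$ be Lipschitz with $|\nabla v-A|\le b$ a.e. For $0<h\le\frac12$ and $\lambda:=h\log(\ell/h)$, there is $a\in C^2(\TT)$ with
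\[
|a-v|\le C\lambda,\qquad|\nabla a|\le C,\qquad|\nabla a-A|+\frac hL|D^2a|\le b+C\lambda .
\]
The constant depends only on $d$, $L$ and $b_0$.
\end{theorem}

\begin{proof}
Mollifying $v,A,b$ at scale $h$ preserves the hypotheses and changes these functions by $O(h)$. So we assume that they are smooth and $|D^2v|\le C/h$. Put $H(x,p):=\frac12|p-A|^2-\frac12b^2$ and solve
\[
\partial_sS+H(x,\nabla S)=h\Delta S\quad\text{on }\TT\times[0,2],\qquad S(\cdot,0)=v .
\]
A smooth solution exists, because the equation for $e^{-S/2h}$ is linear.

\emph{Step 1: Derivative bounds.} Let $\mathcal P:=\partial_s+(\nabla S-A)\cdot\nabla-h\Delta$ and $V:=\frac12(b^2-|A|^2)$. Differentiation in a unit direction $e$ gives $\mathcal PS_e=A_e\cdot\nabla S+V_e$. The maximum principle and Gronwall's lemma yield $|\nabla S|\le C$. Differentiating again,
\[
\mathcal PS_{ee}=-|\nabla S_e|^2+2A_e\cdot\nabla S_e+A_{ee}\cdot\nabla S+V_{ee}\le-\tfrac12S_{ee}^2+C .
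\]
For a large constant $K$, the function $K/(s+h)$ is a supersolution that dominates the initial values. Thus $D^2S\le\frac K{s+h}I$, and therefore $|D^2S|\le-\Delta S+\frac{2dK}{s+h}$. It follows that $F:=S-2dKh\log(1+s/h)$ satisfies
\begin{equation}\label{F}
\partial_sF+H(x,\nabla F)+h|D^2F|\le0 .
\end{equation}

\emph{Step 2: Comparison with $v$.} Let $Z:=e^{(v-S)/h}$. Integration by parts, convexity of $H$ and $H(x,\nabla v)\le0$ give
\[
h\frac{\mathrm d}{\mathrm ds}\int Z=\int Z\big[H(x,\nabla S)+\nabla S\cdot\nabla(v-S)\big]\le\int Z\,A\cdot\nabla(v-S)=-h\int Z\dv A .
\]
Hence $\int Z\le C\ell^d$. Since $v-S$ is uniformly Lipschitz, we also have $\int Z\ge ch^d\max Z$. Consequently $F\ge v-C\lambda$ on $\TT\times[0,2]$. Moreover,~\eqref{F} implies $\partial_sF\le C$, so $F\le v+Ch$ for $s\le h$.

\emph{Step 3: A soft minimum in time.} At later times $F$ may lie far above $v$. We therefore set
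\[
a_\sigma(x):=-2h\log\Big(\frac1h\int_0^\sigma e^{-F(x,s)/2h}\dd s\Big),\qquad1\le\sigma\le2 .
\]
Step 2 shows $|a_\sigma-v|\le C\lambda$. Let $\mathbb E$ be the average over $s\in[0,\sigma]$ with weight proportional to $e^{-F/2h}$, and let $\Gamma\ge0$ be the covariance matrix of $\nabla F$ with respect to it. Then
\[
\nabla a_\sigma=\mathbb E\nabla F,\qquad D^2a_\sigma=\mathbb ED^2F-\frac\Gamma{2h},\qquad H(x,\nabla a_\sigma)=\mathbb EH(x,\nabla F)-\frac{|\Gamma|}2 .
\]
The two terms involving $\Gamma$ cancel in the following estimate, in which we use~\eqref{F}:
\[
H(x,\nabla a_\sigma)+h|D^2a_\sigma|\le-\mathbb E\,\partial_sF=2h\,\frac{e^{-F(x,\sigma)/2h}-e^{-F(x,0)/2h}}{\int_0^\sigma e^{-F/2h}\dd s}\le-\partial_\sigma a_\sigma .
\]
By convexity, $a:=\int_1^2a_\sigma\dd\sigma$ satisfies $H(x,\nabla a)+h|D^2a|\le a_1-a_2\le C\lambda$. The claim follows from $H(x,p)\ge b\,(|p-A|-b)$.
\end{proof}

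\begin{corollary}\label{cor:fe}
In the setting of Theorem~\ref{thm:smooth} and for small $h$, there is $v_h\in V_h$ with
\[
|v_h-v|\le C\lambda\quad\text{and}\quad|\nabla v_h-A|\le b+C\lambda\qquad\text{on }\Omega .
\]
The constants depend only on $d,L,b_0$ and the shape regularity. In particular,
\begin{equation}\label{discdual}
\int v\dd\mu\le\int_\Omega\big(b|q|-A\cdot q\big)\dd x+C\lambda\,(1+\|q\|_{L^1})\qquad\forall\,q\in X_h .
\end{equation}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:smooth} with $Mh$ in place of $h$, where $M\ge1$ is chosen below. Let $\tilde a$ be the mollification of $a$ at scale $h$ and $v_h:=I_h\tilde a$. Then $|v_h-v|\le C\lambda$.

Let $x$ be an interior point of an element $T$, and put $B:=B_{2h}(x)$ and $m:=\fint_B|D^2a|$. On $T$ we have $|D^2\tilde a|\le Cm$, so $|\nabla v_h(x)-\nabla\tilde a(x)|\le Chm$. Poincar\'e's inequality gives $|\nabla\tilde a(x)-\fint_B\nabla a|\le Chm$. Hence, with $C_1$ independent of $M$,
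\[
|\nabla v_h(x)-A(x)|\le\fint_B\big(|\nabla a-A|+C_1h|D^2a|\big)+Ch .
\]
For $M\ge C_1L$ this is at most $b(x)+C\lambda$. Testing the discrete constraint with $v_h$ gives~\eqref{discdual}.
\end{proof}

Take $A=0$ and $b=1$, and divide $v_h$ by $1+C\lambda$. We see that every $1$-Lipschitz function lies within $Ch|\log h|$ of a finite element function with $|\nabla v_h|\le1$.

\begin{theorem}\label{thm:value}
Let $\mu^\pm$ be arbitrary probability measures and let $\bar q$ solve~\eqref{BP}. Put
\[
\omega:=(h|\log h|)^{\frac{2\beta}{2+\beta}},\qquad R:=\epsilon\min\big\{\|\bar q\|_{L^\alpha}^\alpha,\ \max\nolimits_T|T|^{1-\alpha}\big\},
\]
where $\|\bar q\|_{L^\alpha}=\infty$ if $\bar q\notin L^\alpha$. Then every solution $q_h$ of~\eqref{BPh} satisfies
\[
|\B_{\epsilon,\delta,h}-\B|+\Big|\int_\Omega w|q_h|\dd x-\B\Big|\le C\,(R+\delta+\omega).
\]
\end{theorem}

\begin{proof}
\emph{Lower bound.} We claim that there is $u_h\in V_h$ with $|u_h-u|\le C\omega$ and $|\nabla u_h|\le w+C\omega$. For $\beta=2$ this is Corollary~\ref{cor:fe}. For $\beta<2$, let $r:=\omega^{1/\beta}$ and $k:=r^{\beta/2-1}\ge1$. Mollify $w$ at scale $r$ with an even kernel and add $Cr^\beta$. This gives a function $b$ with
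\[
w\le b\le w+C\omega,\qquad|\nabla b|\le Ck,\qquad|D^2b|\le Ck^2 .
\]
After dilating the torus and the mesh by $k$, Corollary~\ref{cor:fe} applies to $b(\cdot/k)$ and $ku(\cdot/k)$ with uniform constants. The new value of $\lambda$ is $kh\log(\ell/h)\le Ckr^{1+\beta/2}=C\omega$. Scaling back proves the claim.

For $q\in X_h$ we obtain $\B=\int u\dd\mu\le(1+C\omega)\int w|q|\dd x+C\omega$. With~\eqref{sandwich} this yields
\[
\B-C\omega\le\int_\Omega w|q_h|\dd x\le\B_{\epsilon,\delta,h}+C\delta .
\]

\emph{Upper bound.} We have $|\Pi_hw-w|\le Ch^{\min\{\beta,1\}}\le C\omega$. Finite dimensional duality and~\eqref{dual} give
\begin{equation}\label{dualh}
\B_{0,0,h}=\max\Big\{\int v\dd\mu\;:\;v\in V_h,\ |\nabla v|\le\Pi_hw\Big\}\le\B+C\omega .
\end{equation}
A minimizer $q$ for $\B_{0,0,h}$ is bounded in $L^1$, so $\|q\|_{L^\alpha}^\alpha\le C\max_T|T|^{1-\alpha}$. If $\bar q\in L^\alpha$, we may instead take $q=\Pi_h\bar q\in X_h$. By Jensen's inequality, it satisfies $\int w|q|\dd x\le\B+C\omega$ and $\|q\|_{L^\alpha}\le\|\bar q\|_{L^\alpha}$. Inserting the better of these two flows into~\eqref{sandwich} gives $\B_{\epsilon,\delta,h}\le\B+C(R+\omega)$.
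\end{proof}

\section{Splitting of Potentials}\label{sec:split}

The optimal flow is the derivative of the optimal value with respect to the cost. To control it, we need a bound for second differences of the value. The following theorem provides the dual competitors for such a bound. It does not involve the marginals.

\begin{theorem}\label{thm:split}
Let $w\ge w_0$ be of class $2$ on $\TT$ and $|\nabla u|\le w$ a.e. There are $t_0,C>0$, independent of $u$, with the following property. For all $0<t\le t_0$ and all $\phi:\TT\to\RR$, $A:\TT\to\RR^d$ with $\|\phi\|_{\Lip},\|A\|_{\Lip}\le1$, there are Lipschitz functions $u^\pm$ such that
\[
|\nabla u^\pm\mp tA|\le w\pm t\phi\ \text{ a.e.},\qquad u^++u^-\le2u,\qquad\int_\TT(2u-u^+-u^-)\dd x\le Ct^2 .
\]
\end{theorem}

By scaling we assume $\ell=1$, and we identify functions on $\TT$ with periodic functions on $\RR^d$. The Hopf--Lax operator is
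\[
Q_sS(x):=\inf_{y\in\RR^d}\Big[S(y)+\frac{|x-y|^2}{2s}\Big]\quad(s>0),\qquad Q_0S:=S .
\]
A \emph{triple} $\bS=(S^-,S^0,S^+)$ consists of bounded lower semicontinuous functions on $\TT$ with $S^-+S^+\le2S^0$. Its \emph{width} is $\max_\pm\sup|S^\pm-S^0|$. The operator $Q_s$ maps triples to triples and does not increase the width. We define
\[
D_s(\bS):=\int_\TT\big(2Q_sS^0-Q_sS^+-Q_sS^-\big)\dd x\ge0,\qquad\D(\bS):=\int_0^\infty\frac{D_s(\bS)}{(1+s)^{d+2}}\dd s .
\]
The theorem asks for a bound on $D_0$, while $\D$ measures the defect that a triple would produce in the future.

We shall evolve $(u,u,u)$ in small time steps by three Hamilton--Jacobi equations. After each step, the middle component lies above $u$ and has to be lowered again. The key fact is that this can be done without increasing $\D$.

\subsection{Two Monotonicity Properties}

We need the endpoint case of the Borell--Brascamp--Lieb inequality~\cite{Borell,BL}. Let $f^-,f^0,f^+\ge0$ be integrable on $\RR^N$, and suppose that
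\begin{equation}\label{BBL}
f^0\Big(\frac{\xi^++\xi^-}2\Big)^{-1/N}\le\frac{f^+(\xi^+)^{-1/N}+f^-(\xi^-)^{-1/N}}2\quad\text{whenever }f^+(\xi^+)f^-(\xi^-)>0 .
\end{equation}
Then $\int f^0\ge\min\{\int f^+,\int f^-\}$.

\begin{lemma}\label{lem:lower}
Let $\bS$ be a triple of width at most $M$, and let $u\le S^0$ be continuous. Then there is a triple $\tilde\bS$ of width at most $M$ with $\tilde S^0=u$, $\tilde S^\pm\le S^\pm$ and $\D(\tilde\bS)\le\D(\bS)$.
\end{lemma}

\begin{proof}
We first lower the triple at a single point of $\TT$, which we take to be $0$. If $S(0)$ is replaced by $\min\{S(0),a\}$, then $\iint Q_sS\,(1+s)^{-d-2}\dd x\dd s$ decreases by
\[
V(S,a):=\int_0^\infty\!\!\int_{|x|_\infty<1/2}\Big(Q_sS(x)-a-\frac{|x|^2}{2s}\Big)_+\frac{\mathrm dx\dd s}{(1+s)^{d+2}} .
\]
In the variables $p=x/s$ and $k=1/s$ this becomes
\[
V(S,a)=\iint_{|p|_\infty<k/2}\frac{J_{S,a}(p,k)_+}{(1+k)^{d+2}}\dd p\dd k,\qquad J_{S,a}(p,k):=\inf_{y\in\RR^d}\Big[S(y)-a-p\cdot y+\frac k2|y|^2\Big].
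\]
The domain of integration is convex. The function $J$ is jointly concave in $(S,a,p,k)$ and nondecreasing in $S$.

Let $a^0\le S^0(0)$ and $a^\pm:=a^0\pm m$. The difference $V(S^+,a^+)-V(S^-,a^-)$ is continuous in $m$. By the bound on the width, it is nonpositive for $m=M$ and nonnegative for $m=-M$. We fix $|m|\le M$ for which it vanishes.

Let $f^i$ be the integrand of $V(S^i,a^i)$ in the variables $(p,k)$, extended by zero, and let $N=d+1$. Where $f^i>0$, we have $(f^i)^{-1/N}=(1+k)^{1+1/N}J_{S^i,a^i}^{-1/N}$. The function $(k,J)\mapsto(1+k)^{1+1/N}J^{-1/N}$ is convex and decreasing in $J$. Together with the concavity of $J$ and $2S^0\ge S^++S^-$, this gives~\eqref{BBL}. Therefore
\[
2V(S^0,a^0)\ge V(S^+,a^+)+V(S^-,a^-).
\]
So replacing each $S^i(0)$ by $\min\{S^i(0),a^i\}$ does not increase $\D$. The result is again a triple of width at most $M$.

Now perform this operation successively at the points $y_j$ of a dense sequence, with $a^0=u(y_j)$. The components decrease to bounded limits. Let $\tilde S^i$ be the lower semicontinuous envelopes of these limits. Then $\tilde S^0=u$, and $\tilde\bS$ is a triple of width at most $M$. For $s>0$, the operator $Q_s$ commutes with decreasing limits and does not distinguish a function from its envelope. Dominated convergence finishes the proof.
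\end{proof}

The next lemma is the only place in this section where semiconcavity of the cost matters. We write $\bS+W$ for the triple obtained by adding $W$ to each component.

\begin{lemma}\label{lem:add}
If $W\in C(\TT)$ and $D^2W\le KI$ with $K\ge0$, then $\D(\bS+W)\le(1+K)^{d+2}\D(\bS)$.
\end{lemma}

\begin{proof}
Put $E_k(S):=k^d\int_\TT Q_{1/k}S\dd x$ and $\mathsf D_k(\bS):=2E_k(S^0)-E_k(S^+)-E_k(S^-)$. Then $\D=\int_0^\infty\mathsf D_k\,(1+k)^{-d-2}\dd k$, so it suffices to prove
\begin{equation}\label{mono}
\mathsf D_k(\bS+W)\le\mathsf D_{k+K}(\bS).
\end{equation}

\emph{Step 1.} Suppose that $kI+D^2(S^i+W)\ge0$ for all three components. After mollifying and increasing $k$ slightly, all functions are smooth and these matrices are positive definite. If $f$ is smooth and $kI+D^2f>0$, the minimizer $y$ for $Q_{1/k}f(x)$ is determined by the diffeomorphism $x=y+\nabla f(y)/k$ of $\TT$. Since the cofactor matrix of a Hessian is divergence free, we get
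\[
E_k'(f)\psi=\int_\TT\psi\det(kI+D^2f),\qquad E_k''(f)[\psi,\psi]=-\int_\TT\cof(kI+D^2f)\nabla\psi\cdot\nabla\psi .
\]
Let $\bar S:=\frac12(S^++S^-)$, $\psi:=\frac12(S^+-S^-)$ and $g:=S^0-\bar S\ge0$. By Taylor's formula, both sides of~\eqref{mono} have the form
\[
2\int_0^1\!\!\int_\TT g\det(Y+\theta D^2g)\dd y\dd\theta+\int_{-1}^1(1-|\theta|)\int_\TT\cof(Y+\theta D^2\psi)\nabla\psi\cdot\nabla\psi\dd y\dd\theta .
\]
On the left $Y=kI+D^2W+D^2\bar S$, and on the right $Y$ is the larger matrix $(k+K)I+D^2\bar S$. Both $\det$ and $\cof$ are monotone on positive definite matrices. Indeed, for a unit vector $e$, the number $\cof(Y)e\cdot e$ is the determinant of the compression of $Y$ to $e^\perp$. This proves~\eqref{mono} in the present case.

\emph{Step 2.} Let $f$ be bounded and lower semicontinuous. For a.e.\ $x$, the minimizer for $Q_{1/k}f(x)$ is unique and equals $y(x)=x-\nabla Q_{1/k}f(x)/k$. By Danskin's theorem and dominated convergence,
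\[
\frac{\mathrm d}{\mathrm d\vartheta}\Big|_{\vartheta=0}E_{k+\vartheta K}(f-\vartheta W)=\frac{dK}kE_k(f)+k^d\int_\TT\Big[\frac K2|x-y(x)|^2-W(y(x))\Big]\dd x .
\]
The right-hand side depends on $f$ only through $Q_{1/k}f$. It is therefore unchanged if $f$ is replaced by its largest minorant $\check f$ with $kI+D^2\check f\ge0$, which amounts to convexifying $f+\frac k2|\cdot|^2$. This replacement maps triples to triples. By Step 1, the derivative of $\vartheta\mapsto\mathsf D_{k+\vartheta K}(\mathbf f-\vartheta W)$ at $0$ is thus nonnegative for every triple $\mathbf f$ and every $k>0$. Hence $\theta\mapsto\mathsf D_{k+\theta K}(\bS+(1-\theta)W)$ is nondecreasing on $[0,1]$, which gives~\eqref{mono}.
\end{proof}

\subsection{The Time Step}

Let $L$ be the Lipschitz constant of $w$. For a small time step $\tau$ and a constant $\gamma>0$, put
\[
W:=\frac{w^2}{2(1-L\tau)},\qquad\kappa:=\gamma w^2,\qquad\kappa_0:=\gamma w_0^2 .
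\]
The function $\kappa$ is a damping rate, which will be removed at the end. Let $\bS$ be a triple with $S^0=u$, and write $\psi^i:=S^i-u$. Identifying the indices $-,0,+$ with $i=-1,0,1$, we define
\begin{equation}\label{step}
(\mathsf T\bS)^i(x):=\inf_y\Big[\big(u+\tau W+(1-\tau\kappa)\psi^i+it\tau\phi\big)(y)+\frac{|x-y|^2}{2\tau}+itA(y)\cdot(x-y)\Big].
\end{equation}
If $\tau\kappa\le1$, this is a triple. Moreover $(\mathsf T\bS)^0\ge u$, because
\[
u(x)-u(y)\le w(y)|x-y|+\frac L2|x-y|^2\le\tau W(y)+\frac{|x-y|^2}{2\tau}.
\]

\begin{lemma}\label{lem:step}
There are $\gamma,\tau_0,C>0$ such that the following holds for $t\le1$ and $\tau\le\min\{\tau_0,t^2\}$. If $S^0=u$ and $\bS$ has width at most $t$, then $\mathsf T\bS$ has width at most $t$ and
\[
\D(\mathsf T\bS)\le\D(\bS)-\frac\tau2D_0(\bS)+C\tau t^2 .
\]
\end{lemma}

\begin{proof}
Here $C_0$ denotes constants independent of $\gamma$, whereas $C$ and $\tau_0$ may depend on $\gamma$.

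\emph{Step 1: The width.} We have $|(1-\tau\kappa)\psi^\pm\pm t\tau\phi|\le(1-\tau\kappa_0+\tau)t$. If these terms are dropped from~\eqref{step}, the minimizers satisfy $|x-y|\le C_0\tau$, since $u+\tau W$ is Lipschitz. The term containing $A$ then contributes at most $C_0\tau t$. So the width of $\mathsf T\bS$ is at most $(1-\tau\kappa_0+C_0\tau)t$, which is at most $t$ for large $\gamma$.

\emph{Step 2: The distance between minimizers.} Fix $s>0$, and put $\sigma:=s+\tau$ and $\hat\bS:=\bS+\tau W$. Let $U^0:=Q_\sigma\hat S^0=Q_s(\mathsf T\bS)^0$ and
\begin{align*}
U^\pm(x)&:=\min_y\Big[\hat S^\pm(y)+\frac{|x-y|^2}{2\sigma}+\tau e^\pm(x,y)\Big],\\
e^\pm(x,y)&:=-\kappa(y)\psi^\pm(y)\pm t\phi(y)\pm tA(y)\cdot\frac{x-y}\sigma .
\end{align*}
Completing the square in~\eqref{step} shows
\begin{equation}\label{UQ}
|Q_s(\mathsf T\bS)^\pm-U^\pm|\le\tfrac12\tau t^2 .
\end{equation}
In particular $|U^+-U^-|\le3t$ by Step 1. Let $y^\pm(x)$ be Borel selections of minimizers. Comparison with $y=x$ gives $|x-y^\pm|\le C\sqrt\sigma$. We have $D^2U^\pm\le I/\sigma$, and
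\begin{equation}\label{gradU}
\sigma\nabla U^\pm=x-y^\pm\pm t\tau A(y^\pm)\quad\text{a.e.}
\end{equation}
Put $g:=2U^0-U^+-U^-$ and $G:=\int_\TT g\dd x$. Using the minimizer for $U^0(x)$ as a competitor, we find
\[
U^+(x+\xi)+U^-(x-\xi)\le2U^0(x)+\frac{|\xi|^2+2t\tau|\xi|}\sigma\qquad\forall\,\xi\in\RR^d .
\]
In particular $g\ge0$. The functions
\[
r^\pm_\xi(x):=U^\pm(x)+\xi\cdot\nabla U^\pm(x)+\frac{|\xi|^2}{2\sigma}-U^\pm(x+\xi)
\]
are nonnegative and have integral $|\xi|^2/2\sigma$. In terms of them, the last inequality reads
\[
\xi\cdot\nabla(U^+-U^-)\le g+r^+_\xi+r^-_{-\xi}+2t\tau|\xi|/\sigma .
\]
The left-hand side has mean zero and the right-hand side is nonnegative. So the $L^1$-norm of the former is at most $2G+(2|\xi|^2+4t\tau|\xi|)/\sigma$. We take $\xi$ along the coordinate axes, optimize $|\xi|$ and use~\eqref{gradU}. This gives
\begin{equation}\label{ypm}
\int_\TT|y^+-y^-|\dd x\le C\big(\sqrt{\sigma G}+t\tau\big).
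\end{equation}

\emph{Step 3: The perturbation terms.} Since $U^\pm\ge Q_\sigma\hat S^\pm+\tau e^\pm(x,y^\pm)$, we have
\begin{equation}\label{G}
G\le D_\sigma(\hat\bS)-\tau\int_\TT\big[e^+(x,y^+)+e^-(x,y^-)\big]\dd x .
\end{equation}
The integrand consists of three parts. The part containing $\phi$ is bounded by $t|y^+-y^-|$.

In the part containing $A$, we replace $A(y^\pm)$ by $A(x)$. The error is at most
\[
\frac t\sigma|y^+-y^-|\,\big(|x-y^+|+|x-y^-|\big)\le\frac{Ct}{\sqrt\sigma}|y^+-y^-| .
\]
By~\eqref{gradU}, what remains is $tA\cdot\nabla(U^+-U^-)+O(t^2)$. Its integral is $O(t^2)$ after an integration by parts.

For the part containing $\kappa$, note that $U^\pm\ge U^0+\psi^\pm(y^\pm)+\tau e^\pm(x,y^\pm)$ and that $\tau|e^\pm(x,y^\pm)|\le Ct\sqrt\tau\le Ct^2$. Thus $\psi^+(y^+)+\psi^-(y^-)\le-g+Ct^2$. As $\kappa$ is Lipschitz and $|\psi^-|\le t$, it follows that
\[
(\kappa\psi^+)(y^+)+(\kappa\psi^-)(y^-)\le-\kappa_0g+Ct^2+Ct|y^+-y^-| .
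\]
Inserting the three estimates and~\eqref{ypm} into~\eqref{G}, we arrive at
\[
G\le D_\sigma(\hat\bS)+\tau\big(-\kappa_0G+Ct\sqrt{(1+\sigma)G}+Ct^2\big).
\]
Young's inequality and~\eqref{UQ} turn this into
\begin{equation}\label{Ds}
\big(1+\tfrac12\tau\kappa_0\big)D_s(\mathsf T\bS)\le D_{s+\tau}(\hat\bS)+C\tau t^2(1+s).
\end{equation}

\emph{Step 4: Integration in $s$.} A shift of the variable gives
\[
\int_0^\infty\frac{D_{s+\tau}(\hat\bS)}{(1+s)^{d+2}}\dd s\le(1+\tau)^{d+2}\D(\hat\bS)-\int_0^\tau D_s(\hat\bS)\dd s .
\]
Since $W$ is semiconcave, Lemma~\ref{lem:add} yields $\D(\hat\bS)\le(1+C_0\tau)\D(\bS)$. Since $Q_s\hat S^\pm\le\hat S^\pm$ and $\hat S^0$ is Lipschitz, we have $D_s(\hat\bS)\ge D_0(\bS)-Cs$. With~\eqref{Ds} and $\tau\le t^2$ we conclude that
\[
\big(1+\tfrac12\tau\kappa_0\big)\D(\mathsf T\bS)\le(1+C_0\tau)\D(\bS)-\tau D_0(\bS)+C\tau t^2 .
\]
It remains to choose $\gamma$ with $\kappa_0\ge2C_0$, and then $\tau_0$ with $\tau_0\max\kappa\le1$.
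\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:split}]
Let $\bS_0:=(u,u,u)$, and let $\bS_{n+1}$ arise from $\mathsf T\bS_n$ by Lemma~\ref{lem:lower}. All these triples have middle component $u$ and width at most $t$. Since $\D\ge0$ and $\D(\bS_0)=0$, Lemma~\ref{lem:step} gives $\frac1N\sum_{n<N}D_0(\bS_n)\le Ct^2$. The averages $v^\pm:=\frac1N\sum_{n<N}S_n^\pm$ therefore satisfy
\begin{equation}\label{vpm}
|v^\pm-u|\le t,\qquad v^++v^-\le2u,\qquad\int_\TT(2u-v^+-v^-)\dd x\le Ct^2 .
\end{equation}
We average the inequalities $S^\pm_{n+1}\le(\mathsf T\bS_n)^\pm$, taking $x=y+\tau\xi$ in~\eqref{step}. For all $y,\xi\in\RR^d$ this gives
\[
\frac{v^\pm(y+\tau\xi)-v^\pm(y)}\tau\le\Big(W-\kappa(v^\pm-u)\pm t\phi\pm tA\cdot\xi\Big)(y)+\frac{|\xi|^2}2+\frac{t}{N\tau}.
\]
Let $\tau\to0$ and $N\tau\to\infty$, and pass to weak-$*$ limits in $L^\infty(\TT)$, again called $v^\pm$. They satisfy~\eqref{vpm}. With $\psi^\pm:=v^\pm-u$, we have
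\[
\xi\cdot(\nabla v^\pm\mp tA)\le\tfrac12w^2+\tfrac12|\xi|^2-\gamma w^2\psi^\pm\pm t\phi
\]
in distributions. Thus $v^\pm$ is Lipschitz, and at almost every point the inequality holds for all $\xi$. Taking $|\xi|=w$ yields
\begin{equation}\label{damped}
|\nabla v^\pm\mp tA|\le w(1-\gamma\psi^\pm)\pm t\phi/w .
\end{equation}

To remove the damping, let $\theta:=\frac12e^{\gamma(u-\max u)}$ and $u^\pm:=u+\theta\psi^\pm$. These functions inherit~\eqref{vpm}, and
\[
\nabla u^\pm\mp t\theta A=(1-\theta+\gamma\theta\psi^\pm)\nabla u+\theta\,(\nabla v^\pm\mp tA).
\]
For $\gamma t\le1$ the first coefficient is nonnegative. Hence~\eqref{damped} gives $|\nabla u^\pm\mp t\theta A|\le w\pm t\theta\phi/w$. Finally, $1/\theta$ is bounded and Lipschitz. So we may apply the construction to $cw\phi/\theta$, $cA/\theta$ and $t/c$ in place of $\phi$, $A$ and $t$, with a small constant $c$. This proves the theorem.
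\end{proof}

\section{Error in the Flow}\label{sec:flow}

In this section $w$ is of class $2$ and $\mu^+\le\Lambda\leb^d$, while $\mu^-$ is arbitrary. The supports may overlap, and no lower bound on a density is required. Let $\bar q$ solve~\eqref{BP}.

\begin{proposition}\label{prop:growth}
Every $q\in\mathcal M(\TT;\RR^d)$ with $\dv q=\mu$ satisfies
\[
\mathsf d(q,\bar q)\le Ct+\frac Ct\Big(\int w\dd|q|-\B\Big)\qquad\forall\,t\in(0,t_0].
\]
In particular, $\bar q$ is the only solution of~\eqref{BP}.
\end{proposition}

\begin{proof}
Take $\phi,A$ and $u^\pm$ as in Theorem~\ref{thm:split}, and put $\Phi(q):=\int\phi\dd|q|-\int A\cdot\mathrm dq$. Testing the divergence constraint with mollifications of $u^\pm$ gives
\begin{equation}\label{weakdual}
\int u^+\dd\mu\le\B+t\Phi(\bar q),\qquad\int u^-\dd\mu\le\int w\dd|q|-t\Phi(q).
\end{equation}
Since $2u-u^+-u^-\ge0$ and $\mu\le\Lambda\leb^d$, we also have
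\begin{equation}\label{second}
\int(u^++u^-)\dd\mu\ge2\B-\Lambda\int_\TT(2u-u^+-u^-)\dd x\ge2\B-Ct^2 .
\end{equation}
Hence $t(\Phi(q)-\Phi(\bar q))\le\int w\dd|q|-\B+Ct^2$. Take the supremum over $\phi$ and $A$.
\end{proof}

\begin{theorem}\label{thm:cost}
There are $c,C>0$ such that the following holds. If $\|w'-w\|_{\Lip}\le c$ on $\Omega$ and $q'$ solves~\eqref{BP} with the cost $w'$, then
\[
\mathsf d(q',\bar q)\le C\,\|w'-w\|_{\Lip}.
\]
\end{theorem}

\begin{proof}
Optimality of $q'$ implies
\[
\int w\dd|q'|-\B\le\int(w-w')\dd(|q'|-|\bar q|)\le\|w'-w\|_{\Lip}\,\mathsf d(q',\bar q).
\]
Apply Proposition~\ref{prop:growth} with $t$ a large multiple of $\|w'-w\|_{\Lip}$, and absorb the last term.
\end{proof}

Proposition~\ref{prop:growth} does not apply to discrete flows, which violate the divergence constraint. However, Corollary~\ref{cor:fe} allows us to repeat its proof.

\begin{theorem}\label{thm:flow}
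Let $\alpha<\frac d{d-1}$. Then every solution $q_h$ of~\eqref{BPh} satisfies
\[
\mathsf d(q_h,\bar q)\le C\,\big(\epsilon+\delta+h|\log h|\big)^{1/2}.
\]
No coupling between $\epsilon$, $\delta$ and $h$ is required.
\end{theorem}

\begin{proof}
Put $E:=\epsilon+\delta+h|\log h|$ and $t:=c\sqrt E$, with $c$ so small that $t\le\min\{t_0,w_0/2\}$. By Lemma~\ref{lem:La} we have $R\le C\epsilon$. Theorem~\ref{thm:value} then gives $\int w|q_h|\dd x\le\B+CE$, and in particular $\|q_h\|_{L^1}\le C$.

Let $\|\phi\|_{\Lip},\|A\|_{\Lip}\le1$. Mollifying $\phi$ and $A$ at scale $t$ changes $\Phi(q_h)-\Phi(\bar q)$ by at most $Ct$. So we may assume that $t\phi$ and $tA$ are bounded in $W^{2,\infty}$, uniformly in $t$. Now~\eqref{discdual} applies to $v=u^-$ with the drift $-tA$ and $b=w-t\phi$. It gives
\[
\int u^-\dd\mu\le\int_\Omega w|q_h|\dd x-t\Phi(q_h)+Ch|\log h|\le\B-t\Phi(q_h)+CE .
\]
Together with~\eqref{second} and the first inequality in~\eqref{weakdual}, this yields
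\[
\Phi(q_h)-\Phi(\bar q)\le C(t+E/t)\le C\sqrt E .\qedhere
\]
\end{proof}

\begin{remark}
For $\alpha\ge\frac d{d-1}$ the same proof gives the estimate with $R$ in place of $\epsilon$, provided $R\le1$. This covers the case $\alpha=d=2$ used in the computations of~\cite{LMM}.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Sharpness of the Rates}

Let $\Omega=[0,1]^2$ carry the Friedrichs--Keller grid with spacing $h=1/N$. Its triangles are
\[
T^\pm(x):=\operatorname{conv}\{x,\,x\pm he_1,\,x\pm he_2\},\qquad x\in h\mathbb Z^2 .
\]
We first construct discretely divergence free fields that point in the direction $e:=(1,1)/\sqrt2$. For $0<\beta\le2$ let
\[
\theta:=h^{\beta/(2+\beta)},\qquad r:=h/\theta,\qquad\text{so that }\theta^2=r^\beta\text{ and }r\le\theta .
\]
Choose an orthonormal basis $a,n$ with $n\cdot e=\theta$ and $a\cdot e>0$, and put $s(x):=n\cdot x/r$. Fix nonnegative $\eta,\eta_1\in C_c^\infty((0,1)^2)$ with $\eta\not\equiv0$, $\eta_1>0$ on $\operatorname{spt}\eta$ and $|\nabla\eta_1|\le\frac12$.

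\begin{lemma}\label{lem:zeta}
For small $h$ there is a piecewise constant function $\zeta$, supported within distance $2h$ of $\operatorname{spt}\eta$, such that
\[
|\zeta|\le C,\qquad\int_\Omega\zeta\cos s\dd x\le-c,\qquad\int_\Omega\zeta\,\partial_ev\dd x=0\quad\forall\,v\in V_h .
\]
\end{lemma}

\begin{proof}
Let $P^\pm v(x):=\frac12\big(v(x\pm he_1)+v(x\pm he_2)\big)-v(x)$. For $v\in V_h$ we have $\partial_ev=\pm\frac{\sqrt2}hP^\pm v(x)$ on $T^\pm(x)$. Put $g:=\frac r\theta\eta\cos s$ and $\zeta:=\frac{\sqrt2}hP^\pm g(x)$ on $T^\pm(x)$. The lattice operators $P^\pm$ commute and are adjoint to each other. Hence
\[
\int_\Omega\zeta\,\partial_ev\dd x=\sum_x\big(P^+g\,P^+v-P^-g\,P^-v\big)(x)=0 .
\]
Taylor expansion gives, on $T^\pm(x)$,
\[
\zeta=\pm\partial_eg(x)+\tfrac{\sqrt2}4h\Delta g(x)+O(\theta)=\pm\partial_eg-\tfrac{\sqrt2}4\eta\cos s+O(\theta).
\]
The functions $\partial_eg$ and $\cos s$ are bounded and vary by $O(h/r)=O(\theta)$ on each square. So the contributions of $\pm\partial_eg$ from the two triangles of a square cancel up to $O(\theta)$, and $\int\zeta\cos s\dd x\to-\frac{\sqrt2}8\int\eta\dd x$.
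\end{proof}

\begin{theorem}\label{thm:sharp}
Let $\epsilon=\delta=0$ and let $h$ be small.
\begin{enumerate}
\item Let $w\equiv1$, let $\mu^-$ be the unit mass at the origin, and let $\mu^+$ be uniform on $\Omega\cap\{x_1+x_2\le1\}$. Then $\B-\B_{0,0,h}\ge ch|\log h|$.
\item Let $0<\beta<2$. For each $h$ there are a cost and marginals $\mu^\pm\le2\leb^2$ with $\B-\B_{0,0,h}\ge ch^{2\beta/(2+\beta)}$. They satisfy Assumption~\ref{ass} with bounds independent of $h$.
\item For $w\equiv1$ and certain fixed smooth marginals,~\eqref{BPh} has a solution with $\|q_h-\bar q\|_*\ge ch^{1/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. We transport mass according to P\'olya's urn. Let $v\in V_h$ with $|\nabla v|\le1$ and $v(0)=0$. Write $v_{ij}:=v(ih,jh)$ and $f(z):=\sqrt{z^2+(1-z)^2}$. For $i+j=k$, the constraint on $T^+(ih,jh)$ implies
\[
\tfrac ikv_{i+1,j}+\tfrac jkv_{i,j+1}-v_{ij}\le hf(i/k).
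\]
Let $m_k$ be the mean of $v_{i,k-i}$ over $1\le i\le k-1$, and let $\bar f:=\int_0^1f\dd z<1$. We average the last inequality over these $i$. Each node entering $m_{k+1}$ then receives the weight $1/k$. By the trapezoidal rule and $f(0)=f(1)=1$,
\[
m_{k+1}-m_k\le\frac h{k-1}\sum_{i=1}^{k-1}f(i/k)=h\Big(\bar f-\frac{1-\bar f}{k-1}+O(k^{-2})\Big).
\]
Thus $m_k\le\bar fkh-(1-\bar f)h\log k+Ch$ for $2\le k\le N$. On a segment $\{x_1+x_2=z\}$ with $|z-kh|\le2h$, the mean of $v$ is $m_k+O(h)$ and the mean of $|x|$ is $\bar fz$. Integration in $z$ gives
\[
\int v\dd\mu\le\int|x|\dd\mu^+-(1-\bar f)h|\log h|+Ch .
\]
The integral on the right equals $\B$, so the claim follows from~\eqref{dualh}.

2. Let $U:=a\cdot x+\theta r(2s+\sin s)$, so that $\nabla U=a+\theta(2+\cos s)n$. Since $\theta^2=r^\beta$, the cost $w:=|\nabla U|$ is of class $\beta$ uniformly in $h$. The field $\nabla U/(2+\cos s)$ is divergence free. Hence $\bar q:=\eta_1\nabla U/(2+\cos s)$ satisfies $|\dv\bar q|\le1$. Let $\mu^+$ and $\mu^-$ have the densities $1+\dv\bar q$ and $1$. Then $\bar q$ is optimal, and $u=-U$ is a potential on all of $\RR^2$.

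For a small fixed $t>0$, let $q:=\bar q+t\zeta e$. Then $\Pi_hq\in X_h$. On the support of $\zeta$ we have $|\bar q|\ge c$, and the angle between $e$ and $\nabla U$ is $O(\theta)$. So the angle between $q$ and $\nabla U$ is $O(t\theta)$, and $w|q|\le\nabla U\cdot q+Ct^2\theta^2$. Taking a linear $v$ in Lemma~\ref{lem:zeta} shows $\int\zeta\dd x=0$. Since also $|\Pi_hw-w|\le C\theta^3$, we obtain
\[
\B_{0,0,h}\le\int_\Omega(\Pi_hw)|q|\dd x\le\B+t\theta^2\int_\Omega\zeta\cos s\dd x+Ct^2\theta^2+C\theta^3\le\B-c\theta^2 .
\]

3. Let $\mu^+$ and $\mu^-$ have the densities $1+\partial_e\eta_1$ and $1$, so that $\bar q=\eta_1e$. Take $\zeta$ for $\beta=2$, where $r=\sqrt h$. For a small fixed $t>0$, the discrete flow $q_h:=\Pi_h\bar q+t\zeta e$ is everywhere a nonnegative multiple of $e$. It is therefore optimal, with the discrete potential $-e\cdot x$. Testing with $r\cos(s)\,e$ gives $\|q_h-\bar q\|_*\ge ctr-Ch$.
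\end{proof}

\subsection{Loss of Uniqueness for Rougher Costs}

The results of Section~\ref{sec:flow} do not extend to any class $\beta<2$.

\begin{example}
Let $0<\beta<2$, $\Omega=[0,X]\times[-1,2]$ and
\[
w:=\sqrt{1+|\sin\pi x_2|^\beta},\qquad u:=-x_1-\int_0^{x_2}|\sin\pi z|^{\beta/2}\dd z .
\]
Then $w$ is of class $\beta$ and $|\nabla u|=w$ on $\RR^2$. Every superposition of solutions of $\dot x=-\nabla u(x)$ is thus an optimal flow between its marginals. These curves cross a strip between two consecutive integer values of $x_2$ in the finite time $T:=\int_0^1|\sin\pi z|^{-\beta/2}\dd z$. They may follow the lines $x_2\in\mathbb Z$ for any length of time.

Let $X>2+3T$, and let $\mu^+$ and $\mu^-$ be smooth with supports in $(0,1)\times(-1,0)$ and $(X-1,X)\times(1,2)$. All mass can gather on the line $x_2=0$, leave it at an arbitrary common point $x_1\in[1+T,\,X-1-2T]$, cross to $x_2=1$ and spread out from there. Different exit points give different solutions of~\eqref{BP}.
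\end{example}

\section{Conclusion \& Outlook}\label{sec:end}

For semiconcave costs and arbitrary marginals, piecewise linear elements approximate the value of the Beckmann problem to first order, up to an unavoidable logarithm. If one marginal has a bounded density, the flow is approximated with half this order. For rougher costs the order for the value drops to $2\beta/(2+\beta)$, and the flow need not be unique.

We do not know whether the logarithms can be removed from the flow estimate or from the case $\beta<2$. Our lower bounds concern the mesh size only, so the powers of $\epsilon$ and $\delta$ in Theorem~\ref{thm:flow} may not be optimal. Flows that bend around reentrant corners are excluded by Assumption~\ref{ass}. Finally, all estimates refer to the solution of~\eqref{BPh}. The speed of the semi-smooth Newton iteration that computes it is a separate question.

\appendix
\section{Summability of the Optimal Flow}

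We adapt the argument given for $w\equiv1$ in~\cite{San09}.

\begin{lemma}\label{lem:La}
In the setting of Section~\ref{sec:flow}, $\|\bar q\|_{L^\alpha}\le C$ for $\alpha<\frac d{d-1}$.
\end{lemma}

\begin{proof}
Let $w_j$ be mollifications of $w$, and let $d_j$ be the distance of the metric $w_j^2|\mathrm dx|^2$ on $\TT$. With $\varphi=\log w_j$, the sectional curvature for Euclidean orthonormal vectors $X,Y$ is
\[
w_j^{-2}\big(-\varphi_{XX}-\varphi_{YY}+\varphi_X^2+\varphi_Y^2-|\nabla\varphi|^2\big).
\]
It is bounded below uniformly in $j$, because $w$ is of class $2$.

Let $\mu_j^-\rightharpoonup\mu^-$ be supported on finitely many points $y_i$. By duality there are numbers $c_i$ such that an optimal plan for $d_j$ serves $y_i$ from the cell $C_i$ on which $d_j(\cdot,y_i)+c_i$ is minimal over $i$. By the triangle inequality, $C_i$ contains the minimizing geodesics from its points to $y_i$.

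The cells overlap in null sets. Indeed, at almost every point of $C_i\cap C_k$ the two distance functions have the same gradient. Such a point lies on a minimizing geodesic through both $y_i$ and $y_k$, beyond one of them. Since geodesics do not branch, all these points lie on a single curve.

Let $\mu_s$ be the image of $\mu^+$ when each cell is contracted towards its point $y_i$ by the factor $s\in(0,1)$. Bishop's comparison theorem bounds the Jacobian from below by $cs^d$. Hence $\mu_s\le Cs^{-d}\leb^d$ and $\|\mu_s\|_{L^\alpha}\le Cs^{-d(1-1/\alpha)}$, which is integrable in $s$. The flow $q_j$ carried by the geodesics satisfies $|q_j|\le C\int_0^1\mu_s\dd s$, so it is bounded in $L^\alpha$. Its divergence is $\mu^+-\mu_j^-$, and by duality its cost is at most $\int w_j\dd|\bar q|+o(1)$. A weak limit point therefore has divergence $\mu$ and cost at most $\B$. By Proposition~\ref{prop:growth} it equals $\bar q$.
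\end{proof}

\end{document}
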